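# On the Limits of Occam's Razor for Learning Functions under Biased Noise

Claude

*Autonomous unpublished manuscript*

*learning theory, bounded noise, sample complexity, lower bounds*

Natarajan (1994) showed that functions can be learned under additive noise of unknown mean, if the noise lies in a known range $[-b,b]$ and comes close to each end with probability at least $\gamma\le 1/4$. His method uses roughly the complexity of the function times $1/\gamma$ examples. We determine how far this can be improved. For functions into $[-1,1]$ of total variation at most $V\ge1$, accuracy $\epsilon\le\min(1,b)/1000$ in $L_1$, and $K=V/\epsilon$, the distribution-free sample complexity is

$$\Theta\Big(K\min\Big\{\frac{b^2}{\epsilon^2},\frac1\gamma\Big\}+\frac{K}{\gamma\log K}\Big).$$

The lower bound assumes $\gamma\le K^{-400\epsilon}$, which is automatic for fixed $V$ and small $\epsilon$. For some other classes, even the logarithmic saving is impossible. Finally, for fixed $b,\epsilon$ and $\gamma=1/K$, knowing the sampling distribution saves a power of $K$.

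## 1. Introduction

Our main result is easiest to describe for a piecewise linear function $f$ with $k$ pieces. Its values are observed at random points, with independent additive noise in $[-b,b]$ whose mean is unknown. Call an example an *edge example* if its noise is close to $b$ or $-b$, and suppose that each kind has probability at least $\gamma$. The sparsest function that fits the data within tolerance $b$ can need on the order of one edge example per piece, or $k/\gamma$ examples in all.

One might expect to do far better. Averaging recovers $f$ up to an additive constant, and a few edge examples ought to fix that constant, for a total of about $k+1/\gamma$. We show that this fails. For fixed $b$ and small fixed accuracy $\epsilon$, and for $\gamma\le k^{-800\epsilon}$, the answer is $\Theta(k/(\gamma\log k))$. Finding the one constant is almost as expensive as finding every piece separately.

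The model is that of Section 5.2 of Natarajan (1994). If the bands around the hypotheses have Vapnik-Chervonenkis dimension $d$, the fitting step of his Theorem 4 uses about $(b+2)d/(\epsilon\gamma)$ examples, up to a logarithmic factor. Anthony and Bartlett (2000) analyze approximate interpolation through the fat-shattering dimension. In statistics, Hall and Van Keilegom (2009) and Jirak et al. (2014) study smooth targets with noise that puts mass about $t^\alpha$ within $t$ of its edge. For Lipschitz targets, estimators based on local extremes have error $m^{-1/(1+\alpha)}$ from $m$ examples, which is optimal for $\alpha<2$. That rate also corresponds to one edge example per local estimate.

We give matching bounds for functions of bounded variation, with absolute constants, in the range stated in the abstract. For power-law edges with $\alpha>2$, they give the optimal error $(m\log m)^{-1/(1+\alpha)}$. Two further results show what the logarithm depends on.

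1. For each small $\gamma$, there is a class of band dimension $O(d)$ that needs $\Omega(d/\gamma)$ examples. So the product in Natarajan's general theorem is unavoidable.
2. For fixed $b,\epsilon$ and $\gamma=1/K$, the bounded variation class needs $\Theta(K^2/\log K)$ examples if the sampling distribution is unknown. It needs only $O(K^{2-a})$, for some $a>0$, if the distribution is known, whichever distribution it is. Ben-David et al. (2008) ask about gains of this kind in classification.

The quantity $k/\log k$ is familiar from estimating the support size of a distribution; see Valiant and Valiant (2011), Orlitsky et al. (2016), and Wu and Yang (2019). Blais et al. (2021) transfer it to distribution-free testing. From this literature we take moment matching and the use of alternating series to count unseen events. Those lower bounds do not apply directly here, because the noise also acts on the features planted to disguise it and so exposes them. Our main technical contribution is a recursive construction that repairs this.

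Several other devices are borrowed. Fitting the mean and then shifting it to the edge is used in frontier estimation (Greene, 1980). Diakonikolas et al. (2015) use Ramsey's theorem to hide the positions of samples. Comparing close pairs of points is standard in testing piecewise functions (Balcan et al., 2012; Hanneke and Yang, 2018).

## 2. Preliminaries

Target functions map $[0,1]$ to $[-1,1]$. Let $F_V$ be the class of those with total variation at most $V$. Throughout,

$$V\ge1,\qquad 0<\gamma\le\tfrac14,\qquad 0<\epsilon\le\min(1,b)/1000, \tag{1}$$

and we write

$$K=V/\epsilon,\qquad \Delta=100\epsilon,\qquad \eta=\epsilon/20 .$$

An *example* is a pair $(x,f(x)+\nu)$. Here $x$ has distribution $P$, and $\nu\in[-b,b]$ is independent of $x$ and satisfies

$$\Pr\{\nu\ge b-\epsilon/4\}\ge\gamma,\qquad \Pr\{\nu\le -b+\epsilon/4\}\ge\gamma .$$

These two events define the *upper* and *lower* edge examples. Our $\gamma$ is Natarajan's $\gamma(\epsilon/4)$.

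A *learning algorithm* knows the class and $b,\gamma,\epsilon$. For every target, every $P$ and every admissible noise, it must output a function $g$ with $\int|f-g|\,dP\le\epsilon$, with probability at least $3/4$. The output need not belong to the class. The *sample complexity* is the least number of independent examples for which this is possible. By Markov's inequality, our lower bounds also apply to the expected sample size of algorithms with confidence $7/8$.

For upper bounds we may take $P$ to be uniform. Attach an independent uniform $t\in[0,1]$ to each $x$, and replace $x$ by $P[0,x)+tP\{x\}$. The new variable is uniform, and the target, as a function of it, has variation at most $V$. Averaging the output over $t$ does not increase its error. An algorithm that does not know $P$ can still compare the new variables, by comparing the pairs $(x,t)$ lexicographically. Algorithms $A_1$ and $A_2$ below use only such comparisons.

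With $P$ uniform we may take $f$ right-continuous. We write $|df|$ for its variation measure.

We will need the following classical result.

**Theorem 1:** Ramsey (1930). If the $n$-element subsets of an infinite set are colored with finitely many colors, then some infinite subset has all its $n$-element subsets of one color.

## 3. Occam Approximations

Natarajan's algorithm for piecewise linear functions returns a fit with the fewest pieces. We first show that this costs the full product $k/\gamma$.

**Claim 1:** Let $k\ge10$ and $m\le k/(200\gamma)$. There are a continuous piecewise linear target with at most $k$ pieces, a distribution and an admissible noise with the following property. With probability at least $1/2$, every fewest-piece fit to $m$ examples, at any $L_\infty$ tolerance of at least $b$, has error greater than $\epsilon$.

**Proof:** Let $P$ be uniform on $k$ equally spaced points, at which $f$ alternates between $\Delta$ and $-\Delta$. The noise is $b$ or $-b$ with probability $\gamma$ each, and is otherwise zero. Mark a point if some example there has nonzero noise. With probability at least $1/2$, the number $J$ of marked points is at most $k/50$.

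Interpolate linearly the values $f$ at the marked points and $0$ at the others. The result is within $b$ of every example and has at most $3J$ breakpoints. So a fewest-piece fit is affine on at least $\lfloor k/3\rfloor-3J\ge k/5$ disjoint triples of consecutive points. On each triple $f$ has second difference $\pm4\Delta$, so the three errors sum to at least $2\Delta$. The total error is at least $2\Delta/5>\epsilon$. □

A simple fit within tolerance $b$ attains the product with no logarithmic loss. It is the play operator of Krasnosel'skii and Pokrovskii (1989).

> **Algorithm $A_1$**
> **input** $V,b,\gamma,\epsilon$
> **begin**
> draw $m=\lceil32K/\gamma\rceil$ examples $(x_i,y_i)$ and sort them by $x_i$;
> let $v_0=0$, and let $v_i$ be the point of $[y_i-b,y_i+b]$ nearest to $v_{i-1}$;
> output $g(x)=v_i$, where $i$ is the number of sample points at or before $x$;
> **end**

**Claim 2:** $A_1$ is a learning algorithm for $F_V$.

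**Proof:** The interval $[y_i-b,y_i+b]$ contains $f(x_i)$, so $v_i$ lies between $v_{i-1}$ and $f(x_i)$. In particular $|g|\le1$. At an upper edge example, $v_i\ge f(x_i)-\epsilon/4$. If $x'$ is the last such point at or before $x$, it follows that

$$f(x)-g(x)-\epsilon/4\le|df|((x',x]).$$

If there is no such point, the left side is at most $2$. Therefore

$$\mathbf E\int(f-g-\epsilon/4)_+\le\int\!\!\int_t^1e^{-\gamma m(x-t)}dx\,|df|(dt)+2\int_0^1e^{-\gamma mx}dx\le\frac{V+2}{\gamma m}.$$

The same holds for $g-f$. So the error exceeds $\epsilon/4$ by a quantity of mean at most $6V/(\gamma m)\le3\epsilon/16$. Markov's inequality completes the proof. □

## 4. Learning from Fewer Edge Examples

We now use the fact that the noise has the same distribution everywhere. The algorithm divides the domain into cells and averages within each. For each threshold, it then estimates the fraction of cells in which a residual *cannot* exceed that threshold. This is possible even when most cells contain no edge example.

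**Theorem 2:** Under (1), the sample complexity of $F_V$ is

$$O\Big(K\min\Big\{\frac{b^2}{\epsilon^2},\frac1\gamma\Big\}+\frac K{\gamma\log K}\Big),$$

with an absolute constant.

**Proof:** If $1/\gamma\le b^2/\epsilon^2$, use $A_1$. Otherwise use $A_2$, in which $C$ is a large absolute constant.

> **Algorithm $A_2$**
> **input** $V,b,\gamma,\epsilon$
> **begin**
> let $N=\lceil CK\rceil$, $s=\lceil(Cb/\epsilon)^2\rceil$, $D=\frac14\ln N$, $n=32N/(\gamma D)$;
> draw $Ns$ examples, and form cells $I_1,\dots,I_N$ by cutting just after the points of rank $s,2s,\dots,(N-1)s$;
> let $g$ equal, on $I_j$, the mean $g_j$ of the $s$ values observed there;
> draw a Poisson number of new examples, with mean $n$;
> let $n_j(u)$ count the new examples in $I_j$ with $y-g(x)>u$;
> let $Z(u)=\frac1N\sum_j\chi(n_j(u))$, where $\chi(i)=(-D)^i\,i!/(2i+1)!$;
> let $u_0=b-2-\frac1N\sum_jg_j$;
> let $\hat c=u_0+\text{measure}\{u\in[u_0,u_0+4]:Z(u)<0.6\}$;
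> output $g+\hat c-b$;
> **end**

Put $\mu=\mathbf E\nu$, $c=b-\mu$ and $h=f-g+\mu$. Then

$$y-g(x)=h(x)+\nu-\mu,\qquad f-(g+\hat c-b)=h+c-\hat c. \tag{2}$$

We first bound $h$. Let $p_j$ be the length of $I_j$, let $\omega_j$ be the oscillation of $f$ on it, and let $\bar\nu_j$ be the mean of its $s$ noise values. On $I_j$ we have $|h|\le e_j$, where $e_j=\omega_j+|\bar\nu_j-\mu|$.

Now $\omega_j\le|df|(I_j)$, and the cell containing any fixed point has expected length at most $2(s+1)/(Ns)\le4/N$. Given the sample points, $\mathbf E|\bar\nu_j-\mu|\le b/\sqrt s$. Hence

$$\mathbf E\sum_jp_je_j\le\frac{5\epsilon}C,\qquad \mathbf E\,\frac1N\sum_je_j\le\frac{2\epsilon}C .$$

A sum of $s$ of the uniform spacings has mean at least $0.9/N$ and variance at most $1/(N^2s)$. So $\Pr\{p_j<1/(2N)\}\le7/s$.

Call a cell *good* if $e_j\le\eta$ and $p_j\ge1/(2N)$. For large $C$, with probability at least $0.95$,

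$$\int|h|\le\eta,\qquad \frac1N\sum_je_j\le\eta,\qquad\text{and at least }0.99N\text{ cells are good}.$$

Fix such an outcome. Since $|g_j-\mu|\le1+e_j$, the interval $J=[c-6\eta,c+\eta]$ lies inside $[u_0,u_0+4]$.

For fixed $u$, the counts $n_j(u)$ are independent Poisson variables. If $X$ is Poisson with mean $\lambda$, then

$$\mathbf E\chi(X)=e^{-\lambda}\sum_{i\ge0}\frac{(-D\lambda)^i}{(2i+1)!}=e^{-\lambda}\,\frac{\sin\sqrt{D\lambda}}{\sqrt{D\lambda}} .$$

This lies in $[-1,1]$, equals $1$ at $\lambda=0$, and is at most $1/4$ when $D\lambda\ge16$.

If $u>c+\eta$, then by (2) every good cell has count zero, so $\mathbf EZ(u)\ge0.98$. If $u<c-6\eta$, then every upper edge example in a good cell is counted. Such a cell has $\lambda\ge n\gamma/(2N)=16/D$, so $\mathbf EZ(u)\le0.26$.

We have $|\chi(i)|\le D^i/i!\le e^D=N^{1/4}$. By Hoeffding's inequality, for each $u\notin J$, the value $Z(u)$ falls on the wrong side of $0.6$ with probability at most $e^{-0.05\sqrt N}$. The distance from $\hat c$ to $J$ is at most the measure of such $u$ in $[u_0,u_0+4]$, so its mean is at most $4e^{-0.05\sqrt N}$. As $N\ge C/\epsilon$, this distance is at most $\eta$ with probability at least $0.95$. By (2), the error is then at most $8\eta<\epsilon$.

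Finally, abandon the run if the Poisson number exceeds $20n$. The success probability remains at least $0.85$, and at most $Ns+20n$ examples are used. □

## 5. Lower Bounds

### 5.1 Two noise distributions

Let $2\gamma\le q\le1/2$. Let $B$ be $1$ with probability $q$ and $0$ otherwise. Independently, let $W=\pm(b-\Delta/2)$ with equal probabilities. For an integer-valued function $\xi$, define two *worlds*, $+$ and $-$, by

$$f=\Delta(\xi\pm\tfrac12),\qquad \nu=W\pm\Delta(B-\tfrac12). \tag{3}$$

Both noises have atoms of mass at least $\gamma$ at $b$ and at $-b$, so both are admissible. The observed value is $W+\Delta z$, where $z=\xi(x)\pm B$. Thus examples can be simulated from the pairs $(x,z)$ without knowing the world.

A learning algorithm yields a test for the world. Run it, draw one more point $x_0$, and answer $+$ if $g(x_0)>0$ and $-$ otherwise.

**Claim 3:** If $f$ is in the target class and $P\{\xi\ne0\}\le0.02$, this test is correct with probability at least $0.72$.

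**Proof:** A wrong answer at a point with $\xi=0$ requires $|f-g|\ge50\epsilon$ there. When the algorithm succeeds, such points have mass at most $0.02$. So the test is correct with probability at least $\frac34\cdot0.96$. □

### 5.2 Functions of bounded variation

**Theorem 3:** Assume (1) and $\gamma\le K^{-400\epsilon}$. The sample complexity of $F_V$ is

$$\Omega\Big(K\min\Big\{\frac{b^2}{\epsilon^2},\frac1\gamma\Big\}+\frac K{\gamma\log K}\Big),$$

with an absolute constant. This holds even for finitely supported $P$ and step functions with at most $K/100$ jumps.

The idea behind the second term is as follows. In world $+$, the noise produces isolated high values. World $-$ can imitate them with narrow upward spikes in the target, and the reverse holds for low values. But spikes are sometimes sampled more than once. So we put spikes of both directions in both worlds, with widths chosen to make the repetitions agree. The noise inside those spikes again reveals the world, so we apply the same construction inside them, and continue. Claims 4 and 5 make this precise.

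**Claim 4:** For each integer $D\ge2$ there is a finitely supported signed measure $\sigma$ on $(0,\infty)$ with $\int d|\sigma|\le384D$ and $\int\lambda\,d|\sigma|\le3$, such that

$$\Big\|\int(e^{\lambda G}-1)\,d\sigma(\lambda)-G\Big\|\le\zeta,\qquad\text{where }\zeta=384D\,2^{-D},$$

for every element $G$ of a unital Banach algebra with $\|G\|\le4$.

**Proof:** For $0\le j<4D$, put $t_j=j\pi/(2D)$ and $\lambda_j=(D/32)\sin^2(t_j/2)$. Let $\Phi(t)=|D^{-1}\sum_{l=0}^{D-1}e^{ilt}|^2$. This is a nonnegative trigonometric polynomial of degree $D-1$, with $\Phi(0)=1$ and $\sum_j\Phi(t_j)=4$. Define

$$\sigma=\sum_{j=1}^{4D-1}(-1)^{j-1}\frac{\Phi(t_j)}{\lambda_j}\,\delta_{\lambda_j}.$$

Then $\int\lambda\,d|\sigma|\le3$. Since $\lambda_j\ge1/(128D)$ for $j\ge1$, also $\int d|\sigma|\le384D$.

Every trigonometric polynomial $Q$ of degree less than $2D$ satisfies $\sum_{j=0}^{4D-1}(-1)^jQ(t_j)=0$. Apply this to $\Phi(t)\sin^{2r-2}(t/2)$. It gives $\int\lambda\,d\sigma=1$, and $\int\lambda^r\,d\sigma=0$ for $2\le r\le D$. On the support of $\sigma$, the terms of the exponential series beyond degree $D$ have total norm at most

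$$\sum_{r>D}\frac{(D/8)^r}{r!}\le\sum_{r>D}(e/8)^r\le2^{-D}.\qquad\square$$

We apply this in the algebra of summable real functions on finite words over the integers, with concatenation as product and with the $\ell_1$ norm. The unit is the empty word, and $[v]$ denotes the one-letter word $v$. Distributions on words have norm $1$.

Set $q=2\gamma$, $\theta=q/(1-q)$, and

$$a_v^\pm=(1-q)[v]+q[v\pm1]-1 .$$

Expanding both sides verifies the identity

$$a_v^++\theta a_{v-1}^+=a_v^-+\theta a_{v+1}^- . \tag{4}$$

A *strip* is an integer-valued step function $\xi$ on a bounded interval. To *read* it in world $\pm$, sample the interval by a Poisson process of rate one and list the values $\xi(x)\pm B$ from left to right, using independent copies of $B$. The result is a word. Define $\text{size}_v(\xi)$ as $2$, plus the length of the strip, plus its variation when it is extended by the value $v$ at both ends. Then $\text{size}_{v\pm1}(\xi)\le2\,\text{size}_v(\xi)$.

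A *pair* $\tau=(\tau^+,\tau^-)$ consists of two distributions on strips. We attach three quantities to it.

- $s^\pm(\tau)$ is the distribution of the word read in world $\pm$ from a strip drawn from $\tau^\pm$, minus $1$.
- The *defect* is $\text{def}(\tau)=\|s^+(\tau)-s^-(\tau)\|$.
- $\text{size}_v(\tau)$ is the larger of the two expected sizes.

Let $\pi=\pi^+-\pi^-$ be a finitely supported signed measure on pairs, split into its positive and negative parts. Its size and defect are obtained by integrating against $|\pi|$. Put

$$G^\pm(v,\pi)=a_v^\pm+\int s^\pm\,d\pi^\pm .$$

For $\lambda>0$ we build a new pair $\tau(v,\pi,\lambda)$. Its $\pm$ component starts as the constant strip of value $v$ and length $\lambda$. For each pair $\tau$, cut this strip at the points of an independent Poisson process of rate $\pi^\pm\{\tau\}$. At each cut, insert an independent strip drawn from $\tau^\pm$.

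Along the original strip, the sample points and the cuts together form a Poisson process, and each of its points contributes an independent word. Hence the word that is read has distribution $e^{\lambda G^\pm}$, where $G^\pm=G^\pm(v,\pi)$. Moreover,

$$\text{size}_v(\tau(v,\pi,\lambda))\le2+\lambda+\lambda\,\text{size}_v(\pi),\qquad \text{def}(\tau(v,\pi,\lambda))\le\lambda\|G^+-G^-\| . \tag{5}$$

The first bound adds up the insertions. The second follows from

$$e^{\lambda G^+}-e^{\lambda G^-}=\int_0^\lambda e^{tG^+}(G^+-G^-)\,e^{(\lambda-t)G^-}dt,$$

since the exponentials are distributions.

**Claim 5:** Suppose that $\kappa=3100\,\theta D\le1$. For all integers $v$ and $l\ge0$, there is a $\pi$ whose strips take values in $[v-l,v+l]$, with $\text{size}_v(\pi)\le\kappa$ and

$$\|G^+(v,\pi)-G^-(v,\pi)\|+\text{def}(\pi)\le E_l,\qquad\text{where }E_l=2\theta(15\theta)^l+4\theta\zeta . \tag{6}$$

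**Proof:** We use induction on $l$, for all $v$ at once. For $l=0$ take $\pi=0$, noting that $\|a_v^+-a_v^-\|=2q\le2\theta$.

Suppose that $\pi_u$ satisfies the claim at depth $l$, for $u=v-1$ and $u=v+1$. Sizes are at least $2$, so $|\pi_u|$ has mass at most $1/2$ and $\|G^\pm(u,\pi_u)\|\le3$. Let $\rho_u$ be the image of $\sigma$ under the map $\lambda\mapsto\tau(u,\pi_u,\lambda)$. Define

$$\varphi=\rho_{v-1}-\pi_{v-1}^+,\qquad\psi=\rho_{v+1}-\pi_{v+1}^-,\qquad\pi=\theta(\varphi-\psi).$$

The strips of $\pi$ take values in $[v-l-1,v+l+1]$. By (5) and Claim 4,

$$\text{size}_v(\varphi)\le2\Big(\int(2+2\lambda)\,d|\sigma|+1\Big)\le1550D,\qquad \text{def}(\varphi)\le3E_l,$$

and likewise for $\psi$. Thus $\text{size}_v(\pi)\le\kappa$ and $\text{def}(\pi)\le6\theta E_l$.

By Claim 4, $\int s^\pm d\rho_u$ is within $\zeta$ of $G^\pm(u,\pi_u)$. Subtracting the insertion terms gives

$$\Big\|\int s^+d\varphi-a_{v-1}^+\Big\|\le\zeta,\qquad\Big\|\int s^-d\psi-a_{v+1}^-\Big\|\le\zeta .$$

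Now write

$$\begin{aligned}G^+(v,\pi)-G^-(v,\pi)={}&\Big(a_v^+-a_v^-+\theta\!\int s^+d\varphi-\theta\!\int s^-d\psi\Big)\\&-\theta\!\int(s^+-s^-)\,d\psi+\int(s^+-s^-)\,d\pi^- .\end{aligned}$$

By (4), the bracket has norm at most $2\theta\zeta$. The other two terms have norms at most $3\theta E_l$ and $6\theta E_l$. Adding $\text{def}(\pi)$, the left side of (6) is at most $2\theta\zeta+15\theta E_l\le E_{l+1}$. □

**Proof of Theorem 3:** The first term is an instance of Assouad's method (Tsybakov, 2009). Let $P$ be uniform on $N=\lfloor K/100\rfloor$ points. At each, let $f$ be $0$ or $\Delta$ according to a fair coin. The noise is $b$ or $-b$ with probability $\gamma$ each, and otherwise has density $b^{-1}\cos^2(\pi t/2b)$ on $[-b,b]$.

The square root of this density has a derivative of $L_2$ norm $\pi/(2b)$. So the squared Hellinger distance between $\nu$ and $\nu+\Delta$ is at most $4\gamma+3\Delta^2/b^2$. Suppose that

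$$(m/N)(4\gamma+3\Delta^2/b^2)\le0.01 .$$

Then changing one coin moves the distribution of $m$ examples by at most $0.1$ in total variation. Every algorithm therefore has expected error at least $0.45\Delta$. But a learning algorithm, with its output clipped to $[0,\Delta]$, has expected error at most $\epsilon+\Delta/4$. This proves the first term.

For the second term, take $D=\lceil\log_2K\rceil$. If $\kappa>10^{-4}$, then $K/(\gamma\log K)=O(K)$ and the first term suffices. So assume $\kappa\le10^{-4}$, which implies $15\theta\le\sqrt\gamma$. Put

$$l=\Big\lceil\frac{2\ln K}{\ln(1/\gamma)}\Big\rceil,\qquad T=\frac K{10^4\kappa}.$$

Then $(15\theta)^l\le1/K$, $T\ge K\ge1000$, and $T=\Omega(K/(\gamma\log K))$.

Take $\pi$ from Claim 5 with $v=0$, and let $\tau=\tau(0,\pi,T)$. By (5) and (6),

$$\text{def}(\tau)\le TE_l\le\frac{T\theta(2+1536D)}K<0.001. \tag{7}$$

In either world, the inserted length and the variation each have mean at most $\kappa T$. So with probability at least $0.98$, the strip $\xi$ has variation at most $K/100$ and is nonzero on at most a fraction $0.01$ of its length. Call such a strip *regular*. Its target (3) has variation at most $V$ and at most $K/100$ jumps. The assumption $\gamma\le K^{-400\epsilon}$ gives

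$$|f|\le\Delta(l+\tfrac12)\le150\epsilon+\tfrac12\le1 .$$

Suppose that a learning algorithm uses $m$ examples, with $m+1\le T/2$. We turn it into a test that sees only the word.

Let $p(x,z)$ be the probability that the test of Claim 3 answers $+$, given the points $x=(x_0,\dots,x_m)$ and the letters $z\in\{-l-1,\dots,l+1\}^m$. Color each $(m+1)$-element subset of $\{\frac12,\frac23,\frac34,\dots\}$ by the table of values $\lfloor100\,p(x,z)\rfloor$, over all its orderings $x$ and all $z$. By Theorem 1, there is an infinite set $H$ on which, for distinct points, $p$ is within $0.01$ of a function $\bar p$ that depends only on $z$ and the relative order of $x_0,\dots,x_m$.

Given a word, choose a uniformly random sequence of $m+1$ distinct positions and discard the letter at the first chosen position. Answer $+$ with the probability given by $\bar p$. If the word is too short, which has probability at most $e^{-T/8}<0.001$, answer arbitrarily.

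Fix a world and a regular strip. Given that the word is long enough, the order and letters passed to $\bar p$ are distributed as those of independent uniform points of the strip.

Divide the strip into $M$ equal parts, and match these in order with $M$ points of $H$. Give each point the value of $\xi$ at the midpoint of its part, and let $P$ be uniform on the $M$ points. Extended as a step function, (3) defines a target in $F_V$ with at most $K/100$ jumps. As $M\to\infty$, the chance of a repeated point tends to zero, and the order and letters converge in distribution to those just described. Also $P\{\xi\ne0\}\le0.02$ for large $M$.

Claim 3 now shows that the word test is correct for this strip with probability at least $0.72-0.01-0.001$. Averaging over the strip, it is correct with probability at least $0.68$ in each world. This contradicts (7). Hence $m+1>T/2$. □

**Corollary 1:** Fix $b$ and $\epsilon$ as in (1). Let $k\ge1/\epsilon$ and $\gamma\le\min\{1/4,k^{-800\epsilon}\}$. The piecewise linear functions with at most $k$ pieces have sample complexity $\Theta(k/(\gamma\log k))$, with constants depending on $b$ and $\epsilon$. The same holds for the continuous ones, and for the piecewise constant functions.

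**Proof:** These classes lie in $F_{4k}$, and $\gamma\log k$ is bounded in terms of $\epsilon$. So Theorem 2 gives the upper bound. For the lower bound, use Theorem 3 with $V=k\Delta/3$, so that $K=100k/3\le k^2$. On a finite set, a step function with at most $k/3$ jumps agrees with a continuous piecewise linear function into $[-1,1]$ that has at most $k$ pieces. □

**Corollary 2:** Fix $V\ge1$ and $\alpha>2$, and let $b=1$. Suppose that all we know of the noise is that it lies in $[-1,1]$ and is within $t$ of each end with probability at least $t^\alpha/4$, for all $t\in[0,1]$. As $\epsilon\to0$, the sample complexity of $F_V$ is $\Theta(\epsilon^{-1-\alpha}/\log(1/\epsilon))$.

**Proof:** Theorem 2 applies with $\gamma=(\epsilon/4)^\alpha/4$. For the lower bound take $\gamma=\Delta^\alpha/4$. The noises (3) have mass at least $\gamma$ at each end and mass $1/2$ within $\Delta$ of each end, so they satisfy the hypothesis. For small $\epsilon$ we have $\kappa\le10^{-4}$ and $\gamma\le K^{-400\epsilon}$. The proof of the second term of Theorem 3 then applies, and it uses only these noises. □

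### 5.3 A class with no logarithmic saving

The *band dimension* of a class is the largest Vapnik-Chervonenkis dimension, over widths $w$, of the family of sets $\{(x,y):|y-f(x)|\le w\}$.

**Theorem 4:** Assume (1), $d\ge2$ and $\gamma\le10^{-5}$. There is a class, depending on $d$, $\gamma$ and $\epsilon$, with band dimension at most $2d+1$ and sample complexity greater than $d/(4000\gamma)$. This holds even if $P$ is known to be uniform.

**Proof:** Choose a prime $p\in[1/(4\gamma),1/(2\gamma)]$ and let $q=1/p$. Label $p^{d+1}$ equal subintervals of $[0,1]$ by the pairs $(u,t)\in\mathbb F_p^d\times\mathbb F_p$. For $w\in\mathbb F_p^d$, let $A_w$ be the indicator of $\langle w,u\rangle=t$. The class consists of the functions $\pm\Delta(\frac12-A_w)$.

Among $d+1$ consistent linear equations in $w$, one follows from the others. So the $A_w$ have Vapnik-Chervonenkis dimension at most $d$, and together with their complements they have dimension at most $2d+1$. The class takes only two values, so the same bound holds for its bands.

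Let $m\le dp/1000$ and let $w$ be uniform. We compare the labels $A_w(x_1),\dots,A_w(x_m)$ with independent Bernoulli($q$) labels, jointly with the points. Let $L=p^{-d}\sum_wL_w$ be the likelihood ratio, and take expectations under the independent labels.

For $w\ne w'$, the variables $A_w(x)$ and $A_{w'}(x)$ are independent, so $\mathbf EL_wL_{w'}=1$. Let $I$ indicate that at most $d/2$ labels equal $1$. By Markov's inequality, $\mathbf E\,IL\ge0.998$. Also $IL_w\le p^{d/2}(1-q)^{-m}$, so

$$\mathbf E\,IL^2\le1+p^{-d/2}e^{2qm}\le1.001 .$$

Hence $\mathbf E(IL-1)^2\le0.005$, and the total variation distance is $\mathbf E(1-L)_+\le\mathbf E|IL-1|<0.1$.

In world $\pm$ take $\xi=\mp A_w$. In both worlds, the sample is within $0.1$ of one in which each $z$ is a difference of two independent Bernoulli($q$) variables, independent of $x$. The worlds are therefore within $0.2$ of each other. A learning algorithm would contradict Claim 3. □

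## 6. Learning with a Known Distribution

The proof of Theorem 3 hides the distances between sample points. The next result shows that it has to.

**Theorem 5:** Fix $b$ and $\epsilon$ as in (1), let $\gamma=1/K$, and let $V\to\infty$. The sample complexity of $F_V$ is $\Theta(K^2/\log K)$. If the algorithm is given $P$, then $O(K^{2-a})$ examples suffice for every $P$, where $a=a(b,\epsilon)>0$.

**Proof:** The first statement follows from Theorems 2 and 3. For the second, take $P$ uniform. Constants may depend on $b$ and $\epsilon$. Put $a=\eta/(400(b+1))$ and $R=K^{2a}$. Then $R^{t/\eta}\le K^{0.01}$ whenever $t\le2(b+1)$.

Divide $[0,1]$ into $N=\lceil K^2/R\rceil$ equal cells, draw $O(N\log K)$ examples, and let $g$ be the mean observed value in each cell. With probability $1-o(1)$, every cell is occupied and has mean noise within $\eta/2$ of $\mu$. Fix such an outcome and use the notation of (2). Both $h$ and the residuals $y-g(x)$ are bounded in absolute value by $2(b+1)$. At most $40K$ cells have oscillation greater than $\eta/2$, so the set $\{|h|>\eta\}$ has measure $\delta=O(\gamma R)$.

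Subdivide the cells into a total of $M=\Theta(K^{9/4})$ equal small cells. The fraction of these on which $h$ oscillates by more than $\eta$ is at most $20K/M=O(\gamma K^{-1/4})$.

Draw a Poisson number of new examples, with mean $K^{15/8}$. Each small cell independently receives at least two, with probability $p=\Theta(K^{-3/4})$. In each such cell, let $r$ and $r'$ be the residuals of the first two examples drawn there. Summing over these cells, define

$$Y(u)=\frac1{Mp}\sum\mathbf 1\{r>u\}\,R^{-r'/\eta},\qquad Y=Y(-\infty).$$

Let $A=\mathbf ER^{-(\nu-\mu)/\eta}$, which is at least $1$ by Jensen's inequality. For independent uniform points $x,x'$ of a random small cell,

$$\mathbf EY(u)=A\;\mathbf E\big[\mathbf 1\{h(x)+\nu-\mu>u\}\,R^{-h(x')/\eta}\big].$$

For large $K$, this gives three estimates.

1. $A/(2R)\le\mathbf EY\le2AR$.
2. If $u<c-6\eta$, then $\mathbf EY(u)\ge A\gamma/(2R)$.
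3. If $u>c+8\eta$, then $\mathbf EY(u)\le A\big(\delta R^{-7}+O(\gamma K^{-0.24})\big)=O(A\gamma R^{-6})$.

For the third, note that $r>u$ forces $h(x)>8\eta$. Then $h(x')>7\eta$, unless the small cell has oscillation greater than $\eta$.

The variance of $Y(u)$ is at most $K^{0.01}\,\mathbf EY(u)/(Mp)$, and $Mp=\Theta(K^{3/2})$. So in the first two cases the statistic is within a factor $2$ of its mean with probability $1-o(1)$. In the third case we use Markov's inequality. It follows that the inequality $Y(u)\ge\gamma R^{-3}Y$ holds with probability $1-o(1)$ for $u<c-6\eta$, and with probability $o(1)$ for $u>c+8\eta$, uniformly in $u$.

Since $c\in[0,2b]$, the estimate

$$\hat c=-\epsilon+\text{measure}\{u\in[-\epsilon,2b+\epsilon]:Y(u)\ge\gamma R^{-3}Y\}$$

is within $9\eta$ of $c$ with probability $1-o(1)$. By (2), the output $g+\hat c-b$ then has error at most $10\eta+O(\delta)<\epsilon$. Truncating the Poisson number at twice its mean, we use $O(N\log K+K^{15/8})=O(K^{2-a})$ examples. □

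## 7. Conclusion

Under bounded noise of unknown mean, the product of complexity and $1/\gamma$ in Natarajan's theorem cannot be avoided for general classes. For functions of bounded variation and for piecewise linear functions, it can be improved by exactly a logarithmic factor when edge examples are sufficiently rare.

Two questions remain. Our lower bound needs $\gamma\le K^{-400\epsilon}$ so that the nested spikes fit inside $[-1,1]$, and we do not know whether Theorem 2 is always tight outside this range. We also do not know the best exponent in Theorem 5.
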